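# Mixed-integer covers without two disjoint odd cycles: polynomial time for integral demands, NP-hardness for rational demands

Claude

*Autonomous unpublished manuscript*

January 2027 (research note)

**Abstract**

Mixed-integer covers on bipartite graphs were recently shown to be solvable in polynomial time. We consider the next class in the subdeterminant hierarchy, the graphs without two vertex-disjoint odd cycles. For integral demands, exact optimization, strong separation and hull membership remain polynomial for every choice of integer coordinates. The algorithm applies to all mixed-integer programs with integral right-hand side whose integral matrix has at most two nonzeros per row and all subdeterminants at most 3 in absolute value. It needs no structure theorem. A fractional packing produces a short list of odd closed walks, and an optimal solution changes value only a bounded number of times along one of them. For rational demands encoded in binary the answer is the opposite: optimization and hull membership are NP-hard even when deleting a single edge makes the graph bipartite. We do not settle larger subdeterminants, or fractional demands with bounded denominators.

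## 1 Problem and contribution

For $A\in\mathbb Z^{m\times n}$, $b\in\mathbb Q^m$ and $I\subset\{1,\dots,n\}$, put
$$P=\{x\in\mathbb R^n:Ax\ge b\},\qquad S=\{x\in P:x_i\in\mathbb Z\ (i\in I)\}.$$
Let $\Delta(A)$ be the largest absolute value of the determinant of a square submatrix of $A$. All numbers are written in binary.

When the rows read $x_u+x_v\ge b_{uv}$ for the edges of a graph $G$, the points of $S$ are the *mixed-integer covers* of $G$. In this case $\Delta(A)=2^\kappa$, where $\kappa$ is the largest number of vertex-disjoint odd cycles.

Conforti [1] asked about the bipartite case. Kriebel [2] proved that optimization, separation and membership are then polynomial for all rational demands. Zambelli [3] gave a strongly polynomial optimization algorithm for all totally unimodular matrices with at most two nonzeros per row.

Pure integer programming stays tractable beyond total unimodularity. It is polynomial for bimodular matrices [4], and for every fixed $\Delta(A)$ when rows have at most two nonzeros [5]. We ask whether mixed-integer programming can take the same first step. The answer depends on the right-hand side.

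**Theorem 1.** *Suppose that $A$ has at most two nonzeros per row, $\Delta(A)\le3$, and $b$ is integral. For any $I$ and any rational $c$, one can in polynomial time do one of the following: report that $S$ is empty, return a minimizer of $c^Tx$ on $S$, or return a point of $S$ and an integral improving recession direction. Strong separation and exact membership for $\operatorname{conv}(S)$ are polynomial at all rational queries. In particular, all of this holds for mixed-integer covers with integral demands on graphs without two vertex-disjoint odd cycles.*

**Theorem 2.** *Consider mixed-integer covers with rational demands on graphs $G$ of maximum degree at most five, given with an edge $e_0$ such that $G-e_0$ is bipartite. For integral $c$ and rational $\gamma$, deciding whether some $x\in S$ has $c^Tx\le\gamma$ is NP-complete. Membership in $\operatorname{conv}(S)$ for these covers is NP-hard under polynomial Turing reductions.*

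Integral demands make the mixed problem an LP on bipartite graphs, but not here. On $K_4$ with unit demands and costs, the optimum is $2$ with no integer coordinate, $5/2$ with one, and $3$ with four. Nor can one reach the bipartite case by fixing a few variables: graphs without two disjoint odd cycles can require arbitrarily many vertex deletions to become bipartite [6].

The closest positive results beyond total unimodularity concern pure integer programs. They rest on Seymour's decomposition [4], graph minor theory [5], or embeddings in the projective plane [7]. On the negative side, Conforti, Di Summa, Eisenbrand and Wolsey [8] proved that mixed-integer feasibility is NP-complete with two nonzeros per *column* and half-integral right-hand side. We know of no earlier proof of either theorem above.

Several ingredients are borrowed. The normal form of Section 2 follows Nemhauser–Trotter persistency [9] and the treatment of large entries and slack costs in [5, 7]. Implication digraphs come from [10], and their length relaxation and ball cutting from [11]. Packing first and then enumerating a few crossings is Karger's strategy for minimum cuts [12]. The recursion in Section 5 is related to Zadeh's networks [13], and encoding Partition in a perturbed copy follows Disser and Skutella [14].

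The steps specific to this note are a constant rounding bound when odd cycles pairwise meet, its use to control a *mixed* optimum, and a cancellation of convex costs made possible by one odd edge.

## 2 Large entries and a three-valued normal form

Sections 2–4 assume the hypotheses of Theorem 1. We use two known facts.

**(F1)** If the matrix is totally unimodular with at most two nonzeros per row, and the right-hand side is rational, then the mixed problem can be solved or found infeasible in polynomial time [3, Theorem 1.1]. Our calls have denominators dividing six, a case already covered by [8].

**(F2)** If $S\ne\emptyset$ and $\bar x$ minimizes $c^Tx$ on $P$, then the minimum on $S$ is attained [15], and some minimizer is within $\ell_\infty$-distance $n\Delta(A)$ of $\bar x$ [16, p. 258].

First solve the relaxation. If it is infeasible, stop. If it is unbounded, run the algorithm with $c=0$; any point found, together with an integral improving ray of $P$, answers the problem.

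Otherwise use (F2) to add integral bounds confining $x$ to a box of side $O(n)$. Unit rows preserve our hypotheses, so we may assume that $P$ is a polytope in this box. If $S\neq\emptyset$, some minimizer is a vertex of a slice $\{x\in P:x_I=z\}$ with $z$ integral. By Cramer's rule, its coordinates have a subdeterminant of $A$ as a common denominator.

**Lemma 3.** *If $A$ has an entry $a$ with $|a|\ge2$, the problem is solvable in polynomial time.*

*Proof.* Let $J$ be the support of the row containing $a$, so $|J|\le2$. Let $B$ be a nonsingular square submatrix avoiding the columns in $J$. The row of $a$ vanishes outside $J$, so it is not a row of $B$. Bordering $B$ with the row and column of $a$ gives determinant $\pm a\det B$. Hence $|\det B|=1$, and the columns outside $J$ form a totally unimodular matrix.

Enumerate the $O(n^2)$ vectors $x_J\in\frac16\mathbb Z^J$ in the box that respect integrality, and apply (F1) to each. $\square$

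From now on all entries lie in $\{0,\pm1\}$. Form a multigraph on the variables, with an edge for each row having two nonzeros. Call the edge *odd* if these entries have the same sign. Call a cycle *odd* if it contains an odd number of odd edges. Cycles of length two are allowed.

Expand any subdeterminant along rows and columns with at most one nonzero. What remains is a direct sum of cycle matrices, each of determinant $\pm2$ if the cycle is odd and $0$ otherwise. Since $\Delta(A)\le3$, we obtain:

**(O)** Any two odd cycles share a variable, and deleting the columns of an odd cycle leaves a totally unimodular matrix. The vertices of $P$ and of its integer slices are half-integral.

Fix an optimal vertex $\bar x$ of $P$.

**Lemma 4.** *If $S\ne\emptyset$, some half-integral minimizer on $S$ satisfies $\lfloor\bar x\rfloor\le x\le\lceil\bar x\rceil$.*

*Proof.* Given $x\in S$, let $x'$ be its coordinatewise nearest point in this box, and put $r=x-x'$. Integer coordinates stay integral. Consider a row with two nonzeros. After changing signs of variables, it reads $x_u+x_v\ge\beta$ with $\beta\in\mathbb Z$.

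If neither coordinate decreased, $x'$ satisfies the row. If, say, $x'_u<x_u$, then
$$x'_u+x'_v\ge\lceil\bar x_u\rceil+\lfloor\bar x_v\rfloor\ge\beta,$$
because the middle term is an integer greater than $\beta-1$.

Now suppose the row is tight at $\bar x$. Then $\lfloor\bar x_u\rfloor+\lceil\bar x_v\rceil=\beta$, so $\lfloor\bar x_u\rfloor-x_u\le x_v-\lceil\bar x_v\rceil$. Thus the negative part of $r_u$ is at most the positive part of $r_v$. The same holds with $u,v$ exchanged, which gives $r_u+r_v\ge0$.

Both conclusions are immediate for rows with one nonzero. So $x'\in S$, and $\bar x+\varepsilon r\in P$ for small $\varepsilon>0$. Optimality of $\bar x$ yields $c^Tx'\le c^Tx$. Finally take an optimal vertex of a slice of the smaller box; it is half-integral by (O). $\square$

Fix the integral coordinates of $\bar x$, and let $V$ index the others. Substitute $x_v=\bar x_v+y_v/2$ with $y\in[-1,1]^V$.

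A row with $j$ variables in $V$ has slack at $\bar x$ congruent to $j/2$ modulo one, and this slack changes by at most $j/2$ on the cube. The row is therefore redundant unless $j=2$ and it is tight at $\bar x$. Let $E$ be the set of these remaining rows. Each has the form $s_e(y)=\pm y_u\pm y_v\ge0$.

The point $y=0$ is LP-optimal and interior to the cube. By Farkas' lemma we can compute a rational $w\in\mathbb Q_{\ge0}^E$ with $c_V^Ty=\sum_ew_es_e(y)$. It remains to solve
$$\omega=\min\Big\{\sum_{e\in E}w_es_e(y):\ y\in\{-1,0,1\}^V,\ s_e(y)\ge0\ (e\in E),\ y_v\ne0\ (v\in I\cap V)\Big\}.\tag{1}$$

## 3 Contradiction walks and constant-factor rounding

Introduce *literals* $v$ and $-v$ for $v\in V$, with values $y(v)=y_v$ and $y(-v)=-y_v$. Write each row as $s_e(y)=y(p)+y(q)$. Define a digraph $D$ on the literals, in which row $e$ contributes

- two *hard* arcs $-p\to q$ and $-q\to p$, along which $y$ rises by $s_e(y)$;
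- their two reversals, the *soft* arcs of $e$, along which $y$ falls by $s_e(y)$.

The map sending an arc $p\to q$ to $-q\to-p$ preserves its row and its type. We refer to this as *skew symmetry*.

An arc changes the sign of the literal exactly when its edge is odd. A path from $p$ to $-p$ therefore projects to a closed walk with an odd number of odd edges. The edges it uses an odd number of times decompose into cycles, and one of these is odd. Hence:

**(P)** The variables on any path from a literal to its negative contain an odd cycle.

A *contradiction walk* $W$ consists of a simple path from some $v$ to $-v$, followed by a simple path from $-v$ to $v$. Let $\mu_e(W)$ count its traversals of soft arcs of $e$. A *length vector* is a vector $\ell\in\mathbb R_{\ge0}^E$ such that
$$\sum_e\mu_e(W)\,\ell_e\ge1\quad\text{for every contradiction walk }W.\tag{2}$$

**Lemma 5.** *For every length vector $\ell$ there is $z\in\{-1,1\}^V$ with $s_e(z)\ge0$ for all $e$ and*
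$$\sum_ew_es_e(z)\le144\,w^T\ell.$$

*Proof.* Put $\tau=w^T\ell$. Give hard arcs length zero and the soft arcs of $e$ length $\ell_e$. Let $d$ be the resulting distance, possibly infinite. Skew symmetry and (2) give
$$d(p,q)=d(-q,-p),\qquad d(p,-p)+d(-p,p)\ge1.$$

To *release* a row is to delete both of its soft arcs. This preserves skew symmetry. Call a strong component *bad* if it contains two opposite literals. By skew symmetry, a bad component is closed under negation. We shall destroy all bad components by releasing rows of total weight at most $72\tau$.

*Threshold cuts.* Consider a subgraph of $D$ and a function $\phi$ on its literals that increases along each arc by at most $\Lambda$ times the arc's length. Choose $\theta$ uniformly from an interval of length $\delta$. Release every row having an arc $p\to q$ in the subgraph with $\phi(p)\le\theta<\phi(q)$.

A hard arc never has this property, and a soft arc of $e$ has it with probability at most $\Lambda\ell_e/\delta$. So for some $\theta$ the released weight is at most
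$$2\Lambda\tau/\delta.\tag{3}$$
Afterwards no arc of the subgraph leaves $\{\phi\le\theta\}$. Each of its strong components lies inside this set or is disjoint from it.

*The first cut.* Take $\phi(p)=d(-p,p)$. Since
$$d(-q,q)\le d(-q,-p)+d(-p,p)+d(p,q)=d(-p,p)+2d(p,q),$$
we may use $\Lambda=2$. Cut with $\theta\in[\frac13,\frac12)$. By (3) this releases weight at most $24\tau$.

As $\phi(p)+\phi(-p)\ge1$, no bad component lies in $\{\phi\le\theta\}$. Thus $d(-p,p)>\frac13$ for every literal of a remaining bad component. Distinct bad components have disjoint sets of variables, so (P) and (O) leave at most one. If there is none, go to the last step. Otherwise call it $K$.

*Four more cuts.* Let $d_K$ be the distance in the current subgraph induced on $K$. It is finite and skew-symmetric, and
$$\rho=\min_{p\in K}d_K(p,-p)>\tfrac13.$$
Choose a path $Q$ in $K$ of length $\rho$ from a literal to its negative. Group its literals according to whether their distance from the start lies in $[0,\frac\rho4]$, $(\frac\rho4,\frac\rho2]$, $(\frac\rho2,\frac{3\rho}4]$ or $(\frac{3\rho}4,\rho]$. Call the first literal of each nonempty group a *center*. Every literal $u$ of $Q$ then has a center $a$ with $d_K(a,u)\le\rho/4$.

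For each center $a$, make a threshold cut in this subgraph, with $\phi=d_K(a,\cdot)$ and $\theta_a\in[\frac\rho4,\frac{3\rho}4)$. All these cuts use the same distance $d_K$. Each releases weight at most $4\tau/\rho\le12\tau$. The total released weight is now at most $72\tau$.

Suppose that a bad component $K'$ survives. Then $K'\subset K$. By (P) and (O), $K'$ and $Q$ have a variable in common. Since $K'$ is closed under negation, it contains both $u$ and $-u$ for some literal $u$ of $Q$.

Let $a$ be the center of $u$. Then $d_K(a,u)\le\rho/4\le\theta_a$, so all of $K'$ lies within distance $\theta_a$ from $a$. Therefore
$$d_K(a,-a)\le d_K(a,u)+d_K(u,-a)=d_K(a,u)+d_K(a,-u)<\frac\rho4+\frac{3\rho}4=\rho,$$
contrary to the definition of $\rho$.

*The assignment.* The remaining digraph is skew-symmetric and has no bad component. By the 2-SAT criterion [10], some $z\in\{-1,1\}^V$ is nondecreasing along all of its arcs. The hard arcs give $s_e(z)\ge0$ for every row. The soft arcs give $s_e(z)=0$ for every unreleased row. A released row has $s_e(z)\le2$, so the cost is at most $144\tau$. $\square$

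## 4 A short list of paths and exact minimization

The rounded point $z$ is integral, so it is feasible for (1) whatever $I$ is. We use it only to bound $\omega$. Duality then restricts how often a mixed optimum can change value along a suitable path.

First test whether some contradiction walk uses only hard arcs. If so, every feasible $y$ is nondecreasing around it, hence constant on it. The constant is zero because the walk contains opposite literals. If the walk meets an integer variable, the problem is infeasible. Otherwise fix $y=0$ on its variables. By (P) and (O) the remaining matrix is totally unimodular, and (F1) finishes the problem.

Assume now that every contradiction walk has a soft arc. Then the all-ones vector is a length vector, so (1) is feasible by Lemma 5. LP duality gives
$$\tau:=\min\{w^T\ell:\ell\text{ a length vector}\}=\max\Big\{\sum_W\lambda_W:\ \lambda\ge0,\ \sum_W\lambda_W\mu_e(W)\le w_e\ (e\in E)\Big\}.\tag{4}$$

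An optimal packing $\lambda$ with polynomial support can be found by a compact LP. For each $v\in V$, take a flow from $v$ to $-v$ and a flow from $-v$ to $v$, with a common value $t_v\ge0$. Bound by $w_e$ the total flow, over all these commodities, on the two soft arcs of $e$. Maximize $\sum_vt_v$.

Every packing gives such flows. Conversely, decompose the two flows of each $v$ into simple paths and discard cycles. Repeatedly pair a path from each flow with the smaller of their remaining weights. Each pairing exhausts a path, so we obtain a packing of the same value with polynomially many walks.

If $\tau=0$, Lemma 5 supplies a point of $\{-1,1\}^V$ of cost zero, which is optimal. We find one by 2-SAT, requiring $s_e\ge0$ for all $e$ and $s_e\le0$ whenever $w_e>0$.

If $\tau>0$, let $\mathcal Q$ list the two constituent paths of every walk with $\lambda_W>0$.

**Lemma 6.** *Suppose $\tau>0$. For every minimizer $y^*$ of (1), there is a path in $\mathcal Q$ along which $y^*$ changes value at most $144$ times.*

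*Proof.* The packing constraints and Lemma 5 give
$$\sum_W\lambda_W\sum_e\mu_e(W)s_e(y^*)\le\sum_ew_es_e(y^*)=\omega\le144\tau=144\sum_W\lambda_W.$$
So some $W$ in the support has $\sum_e\mu_e(W)s_e(y^*)\le144$. This sum is the total fall of $y^*$ around $W$. Since $W$ is closed, the total rise is the same. Every change has size at least one, so there are at most $288$ changes. One of the two paths of $W$ has at most half of them. $\square$

*Proof of the optimization part of Theorem 1.* Only the case $\tau>0$ remains. Each path in $\mathcal Q$ has at most $2n$ literals. Enumerate the $O(n^{144})$ sequences over $\{-1,0,1\}$ along it that change at most $144$ times. Discard those that violate $y(-p)=-y(p)$ or give an integer variable the value zero.

For each remaining sequence, fix the corresponding coordinates of $x$. By (P) the fixed variables contain an odd cycle. By (O) the other columns form a totally unimodular matrix, so (F1) applies.

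Every solution obtained lies in $S$. By Lemma 6, one of the sequences agrees with a minimizer. Hence the best solution obtained is optimal. There are polynomially many calls, each on data of polynomial encoding length. $\square$

## 5 One extra edge and rational demands

We reduce from Partition [17]: given positive integers $a_1,\dots,a_k$, decide whether $\sum_i\varepsilon_ia_i=0$ for some $\varepsilon\in\{-1,1\}^k$. Put
$$\eta=\frac{2^{-k-2}}{\sum_ia_i},\qquad L_i^0=2^{-i-1},\qquad L_i^1=L_i^0+\eta a_i.$$
Both sequences $L\in\{L^0,L^1\}$ satisfy
$$L_i>\sum_{j>i}L_j\quad(1\le i\le k),\qquad\sum_iL_i<\tfrac12.\tag{5}$$

Distinct sign vectors give sums $\sum_i\varepsilon_iL_i^0$ that differ by at least $2^{-k}$. Replacing $L^0$ by $L^1$ changes such a sum by at most $2^{-k-2}$. Equal signed sums of the two sequences must therefore use the same signs. Consequently:

**(Q)** The Partition instance has a solution if and only if some number is a signed sum of both $L^0$ and $L^1$.

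**Construction.** We test both conditions by the recursion $t\mapsto|t|-L_i$. The current number is stored together with its negative, so its absolute value is a maximum. The extra edge is needed only to create the first opposite pair.

Take variables $X_1,Y_1$. For each $L\in\{L^0,L^1\}$, add a separate *chain* of variables $X_{i+1},Y_{i+1},H_i,Z_i$ for $1\le i\le k$. Associate with it the difference constraints
$$\begin{aligned}
X_{i+1}-X_i&\ge-L_i,&\qquad X_{i+1}-Y_i&\ge-L_i,\\
X_i-Y_{i+1}&\ge-L_i,& Y_i-Y_{i+1}&\ge-L_i,\\
H_i-X_i&\ge0,& H_i-Z_i&\ge\tfrac12,\\
X_{k+1}-Y_{k+1}&\ge0,& Y_{k+1}-X_{k+1}&\ge0.
\end{aligned}\tag{6}$$

The graph $G$ has two vertices $u,u'$ for every variable $u$, and the following edges:

1. an edge $uu'$ of demand $0$ for every variable $u$;
2. an edge $uv'$ of demand $\beta$ for every constraint $u-v\ge\beta$ in (6);
3. the edge $e_0=X_1Y_1$, of demand $0$.

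Every edge except $e_0$ joins an unprimed vertex to a primed one, and the maximum degree is five. The integer vertices are the unprimed $Z_i$ of both chains.

Write $u$ also for the coordinate $x_u$, and put $g=\sum_u(x_u+x_{u'})$. On $S$ every summand of $g$ is nonnegative, so each constraint in (6) is violated by at most $g$. In each chain define
$$T_i=(X_{i+1}-Y_{i+1}+2L_i)+(4H_i-2X_i-2Z_i-2).$$
The objective is the affine function
$$\Phi=2^{k+5}g+\sum_{\text{both chains}}\Big(2^k(X_1+Y_1)+\sum_{i=1}^k2^{k-i}T_i\Big).$$
Its linear part is integral, and the whole instance has polynomial encoding length.

**Lemma 7.** *We have $\Phi\ge0$ on $S$. The value zero is attained if and only if the Partition instance has a solution.*

*Proof.* Fix $x\in S$ and one chain. Set
$$\alpha_i=X_{i+1}+L_i-\max(X_i,Y_i),\qquad\beta_i=\min(X_i,Y_i)+L_i-Y_{i+1}.$$
Let $\delta_0=X_1+Y_1\ge0$ and $\delta_i=|\alpha_i|+|\beta_i|$. Since $\alpha_i,\beta_i\ge-g$, we have $\alpha_i+\beta_i\ge\delta_i-4g$. Moreover,
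$$X_{i+1}+Y_{i+1}=X_i+Y_i+\alpha_i-\beta_i,\qquad X_{i+1}-Y_{i+1}+2L_i=|X_i-Y_i|+\alpha_i+\beta_i.$$
The first identity gives $|X_i+Y_i|\le\sum_{j<i}\delta_j$.

Next, $H_i\ge\max(X_i,Z_i+\frac12)-g$, and $|Z_i+\frac12|\ge\frac12$ because $Z_i$ is an integer. Hence
$$4H_i-2X_i-2Z_i-2\ge2\left|X_i-Z_i-\tfrac12\right|-1-4g\ge-2|X_i|-4g.$$
Using $2|X_i|\le|X_i-Y_i|+|X_i+Y_i|$, we obtain
$$T_i\ge\delta_i-\sum_{j=0}^{i-1}\delta_j-8g.$$

Multiply by $2^{k-i}$, sum over $i$, and add $2^k\delta_0$. Each $\delta_j$ receives the coefficient $2^{k-j}-\sum_{i>j}2^{k-i}=1$, and the terms in $g$ total at least $-2^{k+3}g$. Thus
$$\Phi\ge2^{k+4}g+\sum_{\text{both chains}}\ \sum_{j=0}^k\delta_j\ge0.$$

Suppose $\Phi=0$. Then $g$ and all $\delta_j$ vanish. In both chains $Y_i=-X_i$ and $X_{i+1}=|X_i|-L_i$, and the last line of (6) gives $X_{k+1}=0$. Reading the recursion backwards shows that $X_1$ is a signed sum of each sequence. By (Q), the Partition instance has a solution.

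Conversely, suppose $\sum_i\varepsilon_ia_i=0$. Put $X_1=\sum_i\varepsilon_iL_i^0=\sum_i\varepsilon_iL_i^1$. In each chain set $X_{i+1}=|X_i|-L_i$ and $Y_i=-X_i$. Induction using (5) gives
$$X_{i+1}=\varepsilon_i\sum_{j>i}\varepsilon_jL_j.$$
So $X_{k+1}=0$, and $|X_i|<\frac12$ throughout.

Take $Z_i=0$ if $X_i\ge0$ and $Z_i=-1$ otherwise. Set $H_i=\max(X_i,Z_i+\frac12)$, and $x_{u'}=-x_u$ for all $u$. This point lies in $S$ and has $g=0$. The two brackets in $T_i$ equal $2|X_i|$ and $-2|X_i|$, so $\Phi=0$. $\square$

Lemma 7 proves that the decision problem in Theorem 2 is NP-hard. It belongs to NP, as does rational mixed-integer linear feasibility in general.

## 6 Separation, membership and scope

**The hull in Theorem 1.** Return to the original system, without the added box, and suppose $S\ne\emptyset$. By Meyer's theorem [15], $\operatorname{conv}(S)$ is a rational polyhedron with recession cone $R=\{r:Ar\ge0\}$. We bound its encoding in the manner of [2, §5].

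By Cramer's rule, every objective bounded below on $P$ has a minimizer of $\ell_\infty$-norm at most $3n\|b\|_\infty$. By (F2), it has a minimizer on $S$ of norm at most $M=3n(\|b\|_\infty+1)$. The polyhedra $\operatorname{conv}(S)$ and
$$\operatorname{conv}\big(S\cap[-M,M]^n\big)+R$$
therefore have the same infimum for every objective, so they are equal.

The first summand has its vertices in $\frac16\mathbb Z^n$. The cone $R$ is generated by integral vectors with entries at most three in absolute value. This gives a computable polynomial bound on facet complexity [18, Lemma 6.2.4]. For polyhedra with such a bound, polynomial strong optimization implies polynomial strong separation, and hence exact membership [18, Theorem 6.4.9]. Theorem 1 is proved.

**The hull in Theorem 2.** In the instance of Section 5, let $N$ be the number of vertices and $h$ the least common denominator of the demands. All odd cycles contain $e_0$, so $\Delta(A)\le2$.

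On each nonempty integer slice, $\Phi$ is bounded below. It therefore attains its minimum there at a point of $\frac1{2h}\mathbb Z^N$, and that minimum is a multiple of $1/(2h)$. If the Partition instance has no solution, Lemma 7 gives $\Phi\ge1/(2h)$ on $\operatorname{conv}(S)$. If it has one, $\Phi$ vanishes at a point of $S\cap[-1,1]^N$.

All demands are at most $\frac12$, so the convex body $\operatorname{conv}(S)\cap[-3,3]^N$ contains $[1,3]^N$. For a convex body with known inner and outer balls, a membership oracle allows linear optimization to any polynomial number of bits in polynomial time [18, Theorem 4.3.2 and its corollaries]. This distinguishes the two cases and completes the proof of Theorem 2.

**Scope.** The large denominators in Theorem 2 are necessary unless P = NP. If $G-e_0$ is bipartite and $hb$ is integral, then (F2) leaves $O(nh)$ candidate values in $\frac1{2h}\mathbb Z$ for one end of $e_0$. Each is handled by (F1), so the problem is solvable in time polynomial in $h$ and the input length.

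Theorem 1 is a complexity result, and we have not tried to reduce its large exponent. Its proof compares the mixed optimum with an integral solution, which is where integrality of $b$ is essential. After half-integral values have been fixed along a path, that comparison is no longer available, so the argument cannot simply be repeated.

Two cases are accordingly left open: integral right-hand sides with a fixed bound $\Delta\ge4$, and half-integral demands on general graphs without two disjoint odd cycles. We claim no compact formulation of the hull. The proofs have not been refereed or machine-checked.
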